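# Feasibility Alone Determines the Affine Reformulations of Mixed Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation for mixed-integer linear programs (MILPs) relies on rules that turn every instance into an equivalent one. Bouaneni et al. (2026) proved that an affine rule with this property is a change of variables followed by a re-description of the constraints. We show that equivalence is not needed: if an affine rule increases neither the number of variables nor the number of integer variables, preserving feasibility already forces this form on the constraints. Preserving unboundedness as well fixes the objective up to a positive factor. We then go beyond affine rules. With at least two integer variables and at least $n+2$ constraints in $n$ variables, every continuous equivalence-preserving rule acts on the feasible integer assignments of all polytopes through one fixed unimodular map. Finally, correctness of a rule becomes undecidable once it may be quadratic or may add one integer variable.

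## 1 Introduction

Learning-based methods for mixed-integer linear programming need many training instances, and labelling an instance requires solving it. Reformulation is a cheap source of additional data, since a solution of one formulation gives a solution of the others. It is therefore useful to know which reformulation rules are safe on every input.

Bouaneni et al. (2026) answered this question under three assumptions. The rule is affine in the instance data, it keeps the variable space, and each instance is related to its image by an affine bijection that matches the feasible points and, up to a constant, their objective values. Their completeness theorem states that such a rule is a *substitution* followed by a *re-description*. To our knowledge, it is the strongest classification available.

These assumptions leave room for other augmentations. A rule might discard some feasible points, add new ones, or merge variables, and still preserve the label to be predicted. A nonlinear rule might choose its change of variables according to the instance. We show that much of this apparent freedom does not exist.

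The paper makes three contributions:

- We classify the affine rules that preserve only feasibility (Theorem 4.1), and those that also preserve unboundedness (Theorem 4.2). No map between solutions is assumed, and the target may have fewer variables or fewer integer variables. The earlier completeness theorem is a special case.
- We show that continuous equivalence-preserving rules transform the feasible integer assignments of polytopes by a fixed substitution (Theorem 4.3).
- We prove that correctness is undecidable for quadratic rules and for affine rules with one more integer variable, and that the bound on the number of integer variables in Theorem 4.1 cannot be removed (Theorem 4.4).

## 2 Related work

**Augmentation of optimization problems.** Duan et al. (2022) use label-preserving augmentations for Boolean satisfiability, and Qian and Morris (2025) design augmentations for linear and quadratic programs. For MILPs, Lin et al. (2024) shift variables, while Lu et al. (2026) also use sign changes and redundant constraints. These works construct rules. The converse is due to Bouaneni et al. (2026), whose proof uses the bijection between feasible sets and the objective identity throughout. Neither is available when only feasibility is preserved.

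**Linear preserver problems.** Dorsey et al. (2016) study linear maps that preserve semipositivity, the solvability of $Ax>0$ with $x>0$. Mer (2026) classifies the invertible ones by applying Farkas' lemma to affine subspaces of matrices, and Tian and Xu (2026) remove invertibility. Their Lemma 3.2 and Proposition 4.1 describe the subspaces of least codimension that avoid the semipositive matrices and deduce a product form. The same two steps occur in our Lemmas A.1 and A.4. With integer variables, an infeasible image need not have a Farkas certificate. We handle this with certificates made of two inequalities, which requires subspaces of nearly twice the least codimension.

**Verification of reformulations.** Bai et al. (2026) certify given pairs of formulations, and Robbins et al. (2026) use theorem proving to certify a reformulation for all input data. The notion of Robbins et al. implies preservation of feasibility. Our undecidability results concern this all-input setting. Like the result of Jeroslow (1973) on quadratically constrained integer programs, they start from Hilbert's tenth problem.

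## 3 Preliminaries

### 3.1 Background and notation

We use the model of Bouaneni et al. (2026). Let $n\ge1$, $0\le k\le n$ and $\mathbb V=\mathbb R^{n-k}\times\mathbb Z^k$. Subscripts $\mathrm C$ and $\mathrm I$ select the continuous and integer coordinates, $e_j$ is a standard basis vector, and $[m]=\{1,\dots,m\}$.

**Definition 3.1 (MILP instance).** For $m\ge2$, let $\mathcal M_m(\mathbb V)$ be the space of triples $M=(A,b,c)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$. Put
$$P(M)=\{x\in\mathbb R^n\mid Ax\le b\},\qquad F(M)=P(M)\cap\mathbb V,\qquad Z(M)=\{x_{\mathrm I}\mid x\in F(M)\}.$$
The instance is *feasible* if $F(M)\neq\emptyset$. Its *status* records whether $\operatorname{OPT}(M)=\inf_{x\in F(M)}c^\top x$ is $+\infty$, finite or $-\infty$.

### 3.2 Augmentation rules

**Definition 3.2 (Equivalence).** Two instances $M,M'$ over $\mathbb V$, with objectives $c,c'$, are *equivalent* if some affine bijection $\varphi$ of $\mathbb R^n$ maps $F(M)$ onto $F(M')$ and makes $c'^\top\varphi(x)-c^\top x$ constant on $F(M)$. We call $\varphi$ a *witness*.

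**Definition 3.3 (Rules).** Let $\mathbb V'=\mathbb R^{n'-k'}\times\mathbb Z^{k'}$. A *rule* is a map $\Phi:\mathcal M_m(\mathbb V)\to\mathcal M_{m'}(\mathbb V')$, written $\Phi(A,b,c)=(A',b',c')$.

- It *preserves feasibility* if $\Phi(M)$ is feasible exactly when $M$ is.
- It *preserves status* if $\Phi(M)$ always has the status of $M$.
- It is *valid* if $\mathbb V'=\mathbb V$ and $\Phi(M)$ is always equivalent to $M$.

Each of these properties implies the preceding one. Two basic rules are
$$\mathsf S(T,q):(A,b,c)\mapsto(AT,\ b-Aq,\ T^\top c),\qquad \mathsf R(\Lambda,s):(A,b,c)\mapsto(\Lambda A,\ \Lambda b+s,\ c).$$

We call $(T,q)$ *admissible* if $T\mathbb V+q=\mathbb V$. By Lemma A.1 of Bouaneni et al. (2026), this means that $q\in\mathbb V$, $T_{\mathrm{IC}}=0$, $T_{\mathrm{CC}}$ is invertible and $T_{\mathrm{II}}\in\mathrm{GL}_k(\mathbb Z)$.

We call $(\Lambda,s)$ *admissible* if $\Lambda\ge0$, $s\ge0$, and for each $p\in[m]$ some row $i$ of $\Lambda$ is a positive multiple of $e_p^\top$ and has $s_i=0$.

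The completeness theorem of Bouaneni et al. says that the valid affine rules are the compositions $\mathsf R(\Lambda,s)\circ\mathsf S(T,q)$ with both pairs admissible.

## 4 Main results

### 4.1 Affine rules

**Theorem 4.1 (Feasibility).** *Let $\Phi$ be an affine rule with $n'\le n$ and $k'\le k$. Then $\Phi$ preserves feasibility if and only if $\mathbb V'=\mathbb V$ and there are admissible pairs $(T,q)$ and $(\Lambda,s)$ such that, on every instance,*
$$A'=\Lambda AT,\qquad b'=\Lambda(b-Aq)+s.\tag{1}$$

Thus a rule that preserves one bit of information about each instance preserves the whole feasible set, through a bijection that does not depend on the instance. In particular, it cannot remove a variable or relax an integrality requirement, however many constraints it adds.

**Theorem 4.2 (Completeness).** *An affine rule with $n'\le n$ and $k'\le k$ preserves status if and only if it has the form given in Theorem 4.1 and $c'=\alpha T^\top c$ for a constant $\alpha>0$. Such a rule is valid if and only if $\alpha=1$.*

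Up to the scale of the objective, every notion of correctness between equal status and equivalence therefore gives the same affine rules. For a rule with rational coefficients, all three properties of Definition 3.3 can be tested in polynomial time: one reads $\Lambda,s,T,q,\alpha$ from the coefficients and checks the stated conditions.

### 4.2 Continuous rules

**Theorem 4.3 (Continuous rules).** *Let $k\ge2$ and $m\ge n+2$, and let $\Phi$ be a continuous valid rule. There are $U\in\mathrm{GL}_k(\mathbb Z)$ and $r\in\mathbb Z^k$ such that*
$$Z(\Phi(M))=U\,Z(M)+r$$
*whenever $P(M)$ is bounded. If $k=n$, the map $x\mapsto Ux+r$ is a witness for every such instance.*

For pure integer programs over polytopes, the decomposition thus survives without affineness. The image $\Phi(M)$ has the same feasible set as $\mathsf S(U^{-1},-U^{-1}r)(M)$, and the same objective on it up to a constant.

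Boundedness is needed. Let $\theta(A)=\max(0,\min_p(-A_{pn}))$, and append the constraints $\theta(A)A(x-e_n)\le\theta(A)b$. This continuous rule replaces $F(M)$ by $F(M)+e_n$ when $Ae_n<0$, and keeps $F(M)$ otherwise. It is valid and fixes the feasible points of every polytope, but it moves those of the half-space $x_n\ge0$, written with $m$ equal rows.

### 4.3 Limits of classification

**Theorem 4.4 (Limits).**

1. *There is an $n$ for which it is undecidable whether a rule over $\mathbb Z^n$ is valid, and whether it preserves feasibility, even if the rule only appends a constraint $0^\top x\le Q(A,b)$ for a given rational quadratic form $Q$.*
2. *It is undecidable whether a given rational affine rule with $\mathbb V=\mathbb Z^n$ and $\mathbb V'=\mathbb Z^{n+1}$ preserves feasibility, and whether it preserves status. Here $n$ is part of the input.*
3. *For $m=2$ and $\mathbb V=\mathbb R^n$, some affine rule preserves feasibility with $k'=\lceil\log_2(n^2+7n)\rceil$ and $n'=k'+8$. In particular, $n'<n$ when $n\ge18$.*

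In the first two statements, $m$ is part of the input. They exclude any decidable criterion in degree two or with one more integer variable. The third shows that Theorem 4.1 fails without the hypothesis $k'\le k$. All proofs are in Appendix A.

## 5 Conclusion

Substitutions and re-descriptions account for the constraints of every affine rule that preserves feasibility and increases neither variable count. Fixed substitutions also govern the integer variables of continuous valid rules, in the range of Theorem 4.3. Two questions remain. As in Bouaneni et al. (2026), our instances have real data, and we do not know whether Theorem 4.1 holds when feasibility is preserved only on rational instances. Theorem 4.3 also leaves open the cases $k=1$ and $m=n+1$.

## A Omitted proofs

Write $\hat x=(x,1)$. The *system* of an instance is the matrix $W=[A\ \ {-b}]$, so that the constraints read $W\hat x\le0$. A system is *feasible* if it has a solution in $\mathbb V$, and *real-feasible* if it has one in $\mathbb R^n$. Let $e$ be the last standard basis vector. The row $e^\top$ represents the false inequality $1\le0$.

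A subset of $\mathbb R^d$, $d\ge1$, is *Zariski dense* if no nonzero polynomial vanishes on it. We use three elementary facts.

- The lattice points of a set containing arbitrarily large balls are Zariski dense.
- If a finite union is Zariski dense, so is one of its parts.
- Let $X$ be Zariski dense. A homogeneous polynomial vanishing at $\hat x$ for all $x\in X$ is zero, and a matrix having all these $\hat x$ as eigenvectors is scalar.

We denote by $\mathcal L$ the space of linear forms in the variables under consideration.

### A.1 Preliminaries

**Lemma A.1 (Subspaces of infeasible systems).** *Let $\mathcal S\subseteq\mathbb R^{m\times(n+1)}$ be a nonempty affine subspace of infeasible systems, of codimension at most $2n$. Then there is $\mu\ge0$ with $\mu^\top W=e^\top$ for all $W\in\mathcal S$. Consequently, no member of $\mathcal S$ is real-feasible, and its codimension is at least $n+1$, with equality only if $\mathcal S=\{W\mid\mu^\top W=e^\top\}$.*

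*Proof.* Put $N=n+1$, and let $E$ be the orthogonal complement of the direction space of $\mathcal S$. Thus $\dim E\le2N-2$.

For $x\in\mathbb Z^n$, the affine subspace $\mathcal S\hat x$ of $\mathbb R^m$ misses the nonpositive orthant. By Farkas' lemma, there is $\mu_x\ge0$ such that $\mu_x^\top W\hat x$ is a positive constant on $\mathcal S$. Hence $0\ne\mu_x\hat x^\top\in E$.

For $u\in\mathbb R^N$, consider the linear map $\mu\mapsto\mu u^\top \bmod E$. Its $m\times m$ minors are homogeneous in $u$ and vanish at every $\hat x$ with $x\in\mathbb Z^n$, so they vanish identically. Taking a kernel vector over $\mathbb R(u)$ and clearing denominators gives a nonzero polynomial vector $\mu(u)$ with $\mu(u)u^\top\in E$ for all $u$. The polynomials $\mu_p(u)u_j$ then span a space of dimension at most $\dim E$.

Suppose two entries $f,g$ of $\mu(u)$ are linearly independent. If $f\ell=g\ell'$ for nonzero $\ell,\ell'\in\mathcal L$, then $\ell'/\ell$ is the nonconstant fraction $f/g$ in lowest terms, which determines $\ell$ up to a scalar. So $\dim(f\mathcal L+g\mathcal L)\ge2N-1$, a contradiction.

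Therefore $\mu(u)$ is a polynomial multiple of a constant vector $\mu\neq0$. It follows that $\mu u^\top\in E$ for all $u$, so $\mu^\top W$ is a constant row $\omega^\top$ on $\mathcal S$.

Suppose $\mu_x$ is not parallel to $\mu$ at $N$ affinely independent lattice points $x$. The corresponding matrices $\mu_x\hat x^\top$ are independent modulo $\{\mu u^\top\mid u\in\mathbb R^N\}$, as one sees by multiplying a relation on the right by the basis dual to the $\hat x$. This gives $\dim E\ge2N$, which is impossible.

Hence $\mu_x$ is parallel to $\mu$ for all lattice points outside some affine hyperplane. Choose the sign of $\mu$ so that $\mu\ge0$. Then $\omega^\top\hat x>0$ at all these points, so $\omega$ is a positive multiple of $e$. Rescaling $\mu$ completes the proof. ∎

The next lemma is a variant of the classical fact that maps preserving hyperplanes are projective. We prove the form that we need.

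**Lemma A.2 (Linear factors).** *Let $N\ge3$, and let $E$ be a space of real polynomials in $w\in\mathbb R^N$ with $\dim E\le N$. Suppose that, for a Zariski dense set of $x\in\mathbb R^{N-1}$, the form $w^\top\hat x$ divides some nonzero member of $E$. Then $E=h\mathcal L$ for a nonzero polynomial $h$.*

*Proof.* Let $D$ bound the degrees in $E$. Consider the map $(f,g)\mapsto f-(u^\top w)g$, where $f\in E$ and $\deg g\le D$. Each column of its matrix is either constant or linear in $u$, so the minors using all columns are homogeneous in $u$. They vanish at the given points $\hat x$, and hence identically. Therefore:

$(*)$ On every linear hyperplane, some nonzero member of $E$ vanishes.

Choose a basis $(f_i)$ of $E$ and points $(p_j)$ with $f_i(p_j)=\delta_{ij}$. No nonzero member of $E$ vanishes at all these points, so they span $\mathbb R^N$ by $(*)$. Thus $\dim E=N$, and after a linear change of coordinates $p_j=e_j$.

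For $i\ne j$, a member of $E$ vanishing on $\{w_i=\tau w_j\}$ vanishes at $e_l$ for all $l\ne i,j$. It is therefore a combination of $f_i$ and $f_j$. So $f_i/f_j$ is constant on each such hyperplane, wherever it is defined. This means that $f_i/f_j=\rho_{ij}(w_i/w_j)$ for a nonzero rational function $\rho_{ij}$ of one variable. For distinct $i,j,l$,
$$\rho_{ij}(\sigma)\rho_{jl}(\tau)=\rho_{il}(\sigma\tau).$$
A nonzero complex zero or pole of $\rho_{ij}$ would give infinitely many zeros or poles of $\rho_{il}$. Each $\rho_{ij}$ is thus a monomial with an integer exponent, and the identity shows that $\rho_{ij}$ and $\rho_{il}$ have the same exponent.

Taking $i=1$, we obtain $f_j=\kappa_jhw_j^d$ for all $j$, where $d\in\mathbb Z$, $\kappa_j\ne0$ and $h=f_1/w_1^d$. Independence of the $f_j$ gives $d\ne0$.

Choose $\sigma,\tau\ne0$ such that $f_1$ does not vanish identically on $\{w_3=\sigma w_1+\tau w_2\}$. By $(*)$, the functions
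$$w_1^d,\quad w_2^d,\quad(\sigma w_1+\tau w_2)^d,\quad w_4^d,\ \dots,\ w_N^d$$
are linearly dependent. The third occurs in the relation, since the others are independent. Applying $\partial^2/\partial w_1\partial w_2$ gives $d(d-1)=0$, so $d=1$. Finally, $hw_1$ and $hw_2$ are both polynomials, so $h$ is a polynomial. ∎

### A.2 Proof of Theorem 4.1

**Sufficiency.** Since $(\Lambda,s)$ is admissible, the constraints (1) are equivalent to $A(Ty+q)\le b$. The map $y\mapsto Ty+q$ is a bijection of $\mathbb V$.

**Necessity.** Write the system of $\Phi(A,b,c)$ as
$$\Psi(W,c)=L(W)+C(c),$$
with $L$ linear and $C$ affine. We first find an instance that is infeasible only because of integrality and whose image has a short certificate of infeasibility.

**Lemma A.3 (Two inequalities suffice).** *If $k\ge1$, there are a real-feasible system $W^*$ and vectors $\lambda_1,\lambda_2\ge0$ such that the two inequalities $\lambda_j^\top\Psi(W^*,0)\hat y\le0$ have no common solution $y\in\mathbb V'$.*

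*Proof.* For $w\in\mathbb R^{k+1}$, let $W(w)$ express the equation $w^\top(x_{\mathrm I},1)=0$ by two opposite rows, with all other rows zero. This system is feasible exactly when $w$ lies on one of the countably many hyperplanes $\hat x^\perp$, $x\in\mathbb Z^k$. For almost every $w$, it is infeasible and real-feasible.

Suppose first that $k'\le1$, and fix such a $w$. Apply Fourier–Motzkin elimination to the continuous variables of $\Psi(W(w),0)$. The result is an unsolvable system in at most one integer variable, whose rows are nonnegative combinations of the original rows. It contains either a false constant inequality, or a lower and an upper bound with no integer between them. This proves the lemma in this case.

Now suppose $k'\ge2$, so that $k\ge2$. Carry out the elimination with $w$ as a parameter ranging over an open ball. Before each step, shrink the ball so that each coefficient that is a nonzero polynomial in $w$ has a constant nonzero sign. We obtain an open ball $\Omega$ and finitely many polynomial vectors $g_i(w)\in\mathbb R^{k'+1}$. For $w\in\Omega$, the inequalities
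$$g_i(w)^\top\hat z\le0\tag{2}$$
are nonnegative combinations of the rows of $\Psi(W(w),0)$. They have a common solution $z\in\mathbb Z^{k'}$ exactly when $W(w)$ is feasible.

Let $X$ be the set of $x\in\mathbb Z^k$ for which $\hat x^\perp$ meets $\Omega$. Choose $w',w''\in\Omega$ whose first $k$ coordinates form independent vectors. By convexity, $X$ contains all lattice points of the wedge $w'^\top\hat x<0<w''^\top\hat x$. So $X$ is Zariski dense.

For $x\in X$, the set $\Omega\cap\hat x^\perp$ is covered by the countably many closed sets defined by (2), one for each $z$. By Baire's theorem, some $z_x\in\mathbb Z^{k'}$ satisfies (2) on a nonempty relatively open set $O_x\subseteq\Omega\cap\hat x^\perp$.

Let $J_x$ be the set of $i$ for which the polynomial $g_i^\top\hat z_x$ is nonzero and divisible by $w^\top\hat x$. Shrink $O_x$ so that, for each $i\notin J_x$, this polynomial is either the zero polynomial or negative on $O_x$. The inequalities outside $J_x$ then hold at $z_x$ for all $w$ in a neighbourhood of $O_x$. Since $W(w)$ is feasible only on a null set, we have:

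$(\dagger)$ No point of $O_x$ lies in the closure of an open subset of $\mathbb R^{k+1}$ on which $g_i^\top\hat z_x\le0$ for all $i\in J_x$.

In particular, $J_x\ne\emptyset$. Replace $X$ by a Zariski dense subset on which $J_x$ is a fixed set $J$. For $i\in J$, apply Lemma A.2 to the space $\{g_i^\top v\mid v\in\mathbb R^{k'+1}\}$, whose dimension is at most $k'+1\le k+1$. It gives $k'=k$ and
$$g_i(w)^\top v=h_i(w)\,w^\top B_iv,$$
where $h_i$ is a nonzero polynomial and $B_i$ is invertible.

Discard the finitely many $x$ for which $w^\top\hat x$ divides some $h_i$. For each remaining $x$, all the vectors $B_i\hat z_x$ with $i\in J$ are parallel to $\hat x$. So $\hat x$ is an eigenvector of every $B_iB_j^{-1}$, and these matrices are scalar. After rescaling the $h_i$, we may assume that $B_i=B$ for all $i\in J$.

Fix a remaining $x$ and a point $w^\circ\in O_x$ at which no $h_i$ vanishes. If all $h_i(w^\circ)$ had the same sign, the inequalities in $J$ would hold at $z_x$ for all $w$ near $w^\circ$ on one side of $\hat x^\perp$. This contradicts $(\dagger)$.

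Hence $h_i>0>h_j$ near $w^\circ$ for some $i,j\in J$. There, inequalities $i$ and $j$ of (2) force $w^\top B\hat z=0$. For almost every such $w$, this equation has no integer solution and $W(w)$ is real-feasible. Take $W^*=W(w)$. ∎

**Lemma A.4 (Product form).** *We have $n'=n$, and (1) holds with $T\in\mathrm{GL}_n(\mathbb R)$, $q\in\mathbb R^n$, $\Lambda\ge0$ and $s\ge0$.*

*Proof.* For $\lambda\in\mathbb R^{m'}$, put $L_\lambda(W)=\lambda^\top L(W)$. This map has rank at most $n'+1\le n+1$.

*Some $L_\lambda$ has rank $n+1$.* If $k\ge1$, use Lemma A.3. Every system in $W^*+(\ker L_{\lambda_1}\cap\ker L_{\lambda_2})$ has an infeasible image and so is infeasible. Since $W^*$ is real-feasible, Lemma A.1 shows that this subspace has codimension greater than $2n$. One of the two maps therefore has rank greater than $n$.

If $k=0$, then $k'=0$. For an infeasible $W^*$, Farkas' lemma gives $\lambda\ge0$ with $\lambda^\top\Psi(W^*,0)=e^\top$. All systems in $W^*+\ker L_\lambda$ are infeasible, so $L_\lambda$ has rank at least $n+1$ by Lemma A.1.

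It follows that $n'=n$ and that $L_\lambda$ is surjective for an open dense set of $\lambda$. Whenever $\lambda\ge0$ and $L_\lambda$ is surjective, the left side below is an affine subspace of infeasible systems of codimension $n+1\le2n$. By Lemma A.1, for each $c$ there is $\mu\ge0$ with
$$\{W\mid\lambda^\top\Psi(W,c)=e^\top\}=\{W\mid\mu^\top W=e^\top\}.\tag{3}$$

*The linear part.* For these $\lambda$, comparing direction spaces in (3) gives $L_\lambda(W)=\mu^\top WB_\lambda$ with $B_\lambda$ invertible. In general, write $L_\lambda(W)=\sum_pe_p^\top WB_p(\lambda)$, and form the $m\times(n+1)^2$ matrix whose $p$-th row lists the entries of $B_p(\lambda)$. This matrix is linear in $\lambda$ and has rank one on a nonempty open set. Its $2\times2$ minors therefore vanish identically.

In a linear space of matrices of rank at most one, the nonzero members all have the same column space or all have the same row space. In the first case, $L(W)$ depends only on $\mu^\top W$ for one fixed $\mu$. Since $m\ge2$, some $v\perp\mu$ has a positive entry. The infeasible system $ve^\top$ then has the same image as the feasible system $0$, a contradiction. So the second case holds, and
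$$L(W)=\Lambda WB\qquad\text{with }\Lambda\ne0\text{ and }B\text{ invertible}.$$

*The constant part and the signs.* Let $\lambda\ge0$ satisfy $\Lambda^\top\lambda\ne0$. Equation (3) says that, for some $\kappa\ne0$ and $\mu\ge0$,
$$\Lambda^\top\lambda=\kappa\mu,\qquad e^\top-\lambda^\top C(c)=\kappa\,e^\top B.$$
Letting $\lambda\to0$ along a ray shows that $e^\top B$ is a nonzero multiple of $e^\top$. Move this factor from $B$ to $\Lambda$, so that
$$B=\begin{pmatrix}T&q\\0&1\end{pmatrix}.$$
Now $\lambda^\top C(c)=(1-\kappa)e^\top$ for an open set of $\lambda$. Hence $C(c)=-s(c)e^\top$ for an affine map $s$, and $\kappa=1+\lambda^\top s(c)$.

Since $\kappa$ stays nonzero along the whole ray through $\lambda$, we have $\lambda^\top s(c)\ge0$. Thus $\kappa>0$ and $\Lambda^\top\lambda\ge0$. The vectors $\lambda$ under consideration are dense in the nonnegative orthant, so $s(c)\ge0$ and $\Lambda\ge0$. A nonnegative affine function on $\mathbb R^n$ is constant. Therefore $\Psi(W,c)=\Lambda WB-se^\top$, which is (1). ∎

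It remains to show that both pairs are admissible.

Fix $p\in[m]$, and take $A=0$, $b_p=-\varepsilon$ and $b_l=1$ for $l\ne p$. This instance is infeasible for every $\varepsilon>0$. Row $i$ of its image reads
$$\varepsilon\Lambda_{ip}\le s_i+\sum_{l\ne p}\Lambda_{il}.$$
Some row fails for arbitrarily small $\varepsilon$. That row of $\Lambda$ is a positive multiple of $e_p^\top$ and has $s_i=0$. Thus $(\Lambda,s)$ is admissible.

Consequently, $\Phi(M)$ is feasible exactly when $P(M)$ meets $T\mathbb V'+q$. Taking $P(M)$ to be a hyperplane gives
$$a^\top\mathbb V=a^\top(T\mathbb V'+q)\qquad\text{for all }a\in\mathbb R^n.$$
Choosing $a=e_j$ for the integer coordinates $j$ of $\mathbb V$ shows that $T\mathbb V'+q\subseteq\mathbb V$. Choosing $a^\top=e_j^\top T^{-1}$ for the integer coordinates $j$ of $\mathbb V'$ shows that $T^{-1}(\mathbb V-q)\subseteq\mathbb V'$. So $T\mathbb V'+q=\mathbb V$. Comparing the dimensions of connected components gives $k'=k$. Hence $\mathbb V'=\mathbb V$ and $(T,q)$ is admissible. ∎

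### A.3 Proof of Theorem 4.2

**Sufficiency.** A rule of the stated form satisfies $\operatorname{OPT}(\Phi(M))=\alpha(\operatorname{OPT}(M)-c^\top q)$.

**Necessity.** By Theorem 4.1, solving $\Phi(M)$ amounts to minimizing $d^\top x$ over $F(M)$, up to an additive constant, where
$$d=T^{-\top}c'=Kc+D(A)+Gb+d_0$$
and $K,D,G$ are linear. For $b\ge0$, the instance $(0,b,0)$ has feasible set $\mathbb V$ and finite value, so $d=0$ on it. Thus $G=0$ and $d_0=0$.

Let $a\ne0$. A function $v^\top x$ is bounded below on $\{x\in\mathbb V\mid a^\top x\le0\}$ exactly when $v\in\mathbb R_{\le0}a$. Indeed, for any other $v$, the open cone $\{a^\top x<0,\ v^\top x<0\}$ is nonempty and contains an integer vector.

Put $D_pa=D(e_pa^\top)$. Preservation of status on the instance $(e_pa^\top,0,\tau a)$ gives
$$\tau Ka+D_pa\in\mathbb R_{\le0}a\iff\tau\le0.$$
The cases $\tau=0$ and $\tau=-1$ show that every $a\neq0$ is an eigenvector of both $D_p$ and $K$. Hence $D_p=\delta_pI$ and $K=\alpha I$, and $\alpha\tau+\delta_p\le0$ holds exactly when $\tau\le0$. It follows that $\alpha>0$ and $\delta_p=0$ for all $p$. So $D=0$ and $c'=\alpha T^\top c$.

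**Validity.** If $\alpha=1$, then $x\mapsto T^{-1}(x-q)$ is a witness on every instance. Conversely, consider the instance $0\le x_1\le1$ with $c=e_1$. Its set of objective values has diameter $1$, and that of its image has diameter $\alpha$. Equivalence forces $\alpha=1$. ∎

### A.4 Proof of Theorem 4.3

Write $F'(M)=F(\Phi(M))$ and $Z'(M)=Z(\Phi(M))$. The conclusion is immediate for infeasible instances. Let $\mathcal P$ be the set of feasible instances with $P(M)$ bounded.

For $M\in\mathcal P$, the set $F(M)$ is compact, and its connected components are its fibres over the finitely many points of $Z(M)$. A witness is a homeomorphism. So $F'(M)$ is also compact, and the witness induces a bijection $Z(M)\to Z'(M)$.

We will use the following closedness property.

(C) If $M_j\to M\in\mathcal P$ and the points $y_j\in F'(M_j)$ share their integer part, then a subsequence converges to a point of $F'(M)$.

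Indeed, if the $y_j$ were unbounded, their normalizations would have a limit point $d\ne0$ with $d_{\mathrm I}=0$ and $A'(M)d\le0$. The nonempty compact set $F'(M)$ would then contain a ray. So the $y_j$ are bounded, and continuity of $\Phi$ gives (C).

Call $c$ *generic* if $c_{\mathrm C}=0$ and the entries of $c_{\mathrm I}$ are linearly independent over $\mathbb Q$. A generic objective is constant on each fibre and takes different values on different fibres. If $M\in\mathcal P$ has a generic objective, the same therefore holds for the objective of $\Phi(M)$. Let $v_M(z')$ be its value over $z'\in Z'(M)$. All witnesses induce the same bijection $\phi_M:Z(M)\to Z'(M)$, namely the one respecting the order of objective values, and
$$v_M(\phi_M(z))-v_M(\phi_M(\tilde z))=c_{\mathrm I}^\top(z-\tilde z).\tag{4}$$

Call a continuous path $(M_t)_{0\le t\le1}$ in $\mathcal P$ *increasing* if $Z(M_t)$ is nondecreasing under inclusion.

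**Lemma A.5 (Increasing paths).** *Along an increasing path, $Z'(M_0)\subseteq Z'(M_1)$. If the objective is fixed and generic, then $\phi_{M_1}^{-1}\circ\phi_{M_0}$ is a translation on $Z(M_0)$.*

*Proof.* By (C), applied to the identity rule, each set $\{t\mid z\in Z(M_t)\}$ is closed. Hence $[0,1]$ splits into finitely many intervals, each containing its left endpoint, on which $Z(M_t)$ is constant.

Take a compact subinterval of one of them, and let $N=|Z(M_t)|$ there. The sets $\{t\mid Y\subseteq Z'(M_t)\}$, for $Y\subseteq\mathbb Z^k$ of size $N$, partition this subinterval and are closed by (C). By the theorem of Sierpiński (1918), a countable partition of a compact interval into closed sets has only one nonempty part. So $Z'(M_t)$ is constant on each of our intervals. By (C), it can only grow at a breakpoint. This proves the first claim.

For a fixed generic objective, (C) also shows that $v_{M_t}(z')$ is continuous in $t$ wherever it is defined. On each interval these values stay distinct, so their order and $\phi_{M_t}$ are constant. At a breakpoint $t$, let $\phi_-$ be the bijection on the preceding interval, and put $\rho=\phi_{M_t}^{-1}\circ\phi_-$. Passing to the limit in (4) gives
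$$c_{\mathrm I}^\top(\rho(z)-\rho(\tilde z))=c_{\mathrm I}^\top(z-\tilde z).$$
By genericity, $\rho$ is a translation. Composing over the breakpoints proves the second claim. ∎

**Lemma A.6 (A map on points).** *There is $\sigma:\mathbb Z^k\to\mathbb Z^k$ with $\sigma(Z(M))\subseteq Z'(M)$ for all $M\in\mathcal P$.*

*Proof.* Let $\mathcal A$ be the set of matrices for which $Ad\le0$ implies $d=0$. By linear programming duality, these are the matrices of rank $n$ with $A^\top\lambda=0$ for some $\lambda>0$. Rescaling the rows continuously, we can arrange that $\lambda=\mathbf 1$. The rank-$n$ matrices with columns in $\mathbf 1^\perp$ form a path-connected set, because $m-1>n$. So $\mathcal A$ is path-connected.

Fix $z\in\mathbb Z^k$. The instances $(A,Ax,c)$ with $A\in\mathcal A$, $x_{\mathrm I}=z$ and arbitrary $c$ form a path-connected subset of $\mathcal P$ on which $Z=\{z\}$. By Lemma A.5, $Z'$ is a fixed singleton $\{\sigma(z)\}$ there.

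For $M=(A,b,c)\in\mathcal P$ and $x\in F(M)$, the path $(A,\ Ax+t(b-Ax),\ c)$ is increasing and ends at $M$. Hence $\sigma(x_{\mathrm I})\in Z'(M)$. ∎

**Lemma A.7 (The linear part).** *For each generic $c$, there is $U_c\in\mathrm{GL}_k(\mathbb Z)$ such that $\phi_M(z)-\phi_M(\tilde z)=U_c(z-\tilde z)$ for all $M\in\mathcal P$ with objective $c$ and all $z,\tilde z\in Z(M)$.*

*Proof.* Let $\mathcal T$ be the convex set of instances with objective $c$ and $[0,1]^n\subseteq P(M)$. For $M\in\mathcal T$, the set $F(M)$ contains $[0,1]^{n-k}\times\{0,1\}^k$. The linear part $S$ of any witness therefore has $S_{\mathrm{IC}}=0$ and an integer block $S_{\mathrm{II}}$, and satisfies $S^\top c'=c$. Since $S$ is invertible, this gives $c'_{\mathrm C}=0$ and $c'_{\mathrm I}=S_{\mathrm{II}}^{-\top}c_{\mathrm I}$.

The continuous function $c'_{\mathrm I}$ thus takes countably many values on $\mathcal T$, so it is constant. A rational matrix is determined by its product with $c_{\mathrm I}$. Hence $S_{\mathrm{II}}$ is the same matrix $U_c$ throughout $\mathcal T$.

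For $M=(0,0,c)$, the set $F'(M)$ is the image of $\mathbb V$ under a witness, so its convex hull is $\mathbb R^n$. Then $P(\Phi(M))=\mathbb R^n$ and $F'(M)=\mathbb V$, which shows that $U_c$ is unimodular.

Finally, increasing $b$ joins any $M\in\mathcal P$ with objective $c$ to $\mathcal T\cap\mathcal P$ by an increasing path. The claim follows from Lemma A.5. ∎

We now identify $\sigma$. Fix a generic $c$ and a nondegenerate triangle $\Delta\subseteq\mathbb R^k$ with lattice vertices. Let $M_\Delta$ have objective $c$ and $P(M_\Delta)=\{0\}\times\Delta$. At most $n+2$ rows are needed: three for the edges and, when $n\ge3$, the rows $\ell_1\le0,\dots,\ell_{n-2}\le0$ and $-\sum_j\ell_j\le0$, where the affine equations $\ell_j=0$ define the plane of the triangle. All other rows are zero.

Let $[z,\tilde z]$ be an edge of $\Delta$. Slide the opposite vertex towards the midpoint of this edge, stopping short of it when all remaining lattice points lie on the edge. Reversing this motion gives an increasing path from an instance $M_0$, with $Z(M_0)=[z,\tilde z]\cap\mathbb Z^k$, to $M_\Delta$.

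The only translation that keeps an edge inside its triangle is the identity. By Lemmas A.5 and A.6,
$$\sigma(z)\in Z'(M_0)=\phi_{M_\Delta}\bigl([z,\tilde z]\cap\mathbb Z^k\bigr).$$
Applying this to both edges at $z$ gives $\sigma(z)=\phi_{M_\Delta}(z)$ for every vertex $z$.

Since $k\ge2$, any two distinct lattice points are vertices of such a triangle. Lemma A.7 now gives $\sigma(z)-\sigma(\tilde z)=U_c(z-\tilde z)$ for all $z,\tilde z$. Thus $U=U_c$ does not depend on $c$, and $\sigma(z)=Uz+r$ with $r=\sigma(0)$. As $\sigma$ is injective and $|Z(M)|=|Z'(M)|$, Lemma A.6 yields $Z'(M)=\sigma(Z(M))$.

Finally, let $k=n$ and $M\in\mathcal P$. For generic $c$, equation (4) and Lemma A.7 give
$$c'(M)^\top U(x-\tilde x)=c^\top(x-\tilde x)\qquad\text{for all }x,\tilde x\in F(M).$$
Generic objectives are dense in $\mathbb R^n$, so continuity extends this identity to all $c$. Hence $\sigma$ is a witness. ∎

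### A.5 Proof of Theorem 4.4

We use the negative solution of Hilbert's tenth problem in the following form: for some fixed number of variables, no algorithm decides whether a polynomial with integer coefficients has an integer zero (Matiyasevich, 1993). Let $g=\sum_\alpha g_\alpha x^\alpha$ be such a polynomial, of degree $D\ge1$, and put $G=\sum_\alpha|g_\alpha|$.

**Quadratic rules.** Let $n$ be the number of variables of $g$. Appending $0^\top x\le Q(W)$ gives a valid rule if $Q\ge0$ on all feasible systems. Otherwise, the rule does not preserve feasibility. It suffices to construct a form $Q$ that is negative on some feasible system exactly when $g$ has an integer zero.

Let $H$ be the space of real vectors $\eta=(\eta_\alpha)_{|\alpha|\le2D}$ with $\sum_\alpha g_\alpha\eta_{\beta+\alpha}=0$ for all $|\beta|\le D$. Let $W(\eta)$ be the system
$$\pm(\eta_\alpha x_i-\eta_{\alpha+e_i})\le0\qquad(|\alpha|<2D,\ i\in[n]).$$
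The map $\eta\mapsto W(\eta)$ is linear and injective. Each system of this size is uniquely $W=W(\eta)+E$ with $\eta\in H$ and $E\perp W(H)$. Both $\eta$ and $E$ are linear in $W$, with computable rational coefficients. Using the Frobenius norm, define
$$Q(W)=\|E\|^2-\varepsilon^2\eta_0^2,\qquad\varepsilon=\frac1{(n+1)D(G+1)}.$$

If $x$ is an integer zero of $g$, then $\eta_\alpha=x^\alpha$ gives a feasible system with $Q=-\varepsilon^2$.

Conversely, suppose that $Q(W)<0$ and that $x\in\mathbb Z^n$ solves $W$. Put $R=\|\hat x\|_\infty\ge1$ and $\delta=(n+1)\|E\|$, so that $D(G+1)\delta<|\eta_0|$. The constraints imply $|\eta_\alpha x_i-\eta_{\alpha+e_i}|\le\delta R$. By induction on $|\alpha|$,
$$|\eta_{\beta+\alpha}-\eta_\beta x^\alpha|\le|\alpha|\,\delta R^{|\alpha|}\le D\delta R^D\qquad(|\alpha|,|\beta|\le D).$$
Choose $\beta$ with $|\beta|\le D$ and $|x^\beta|=R^D$, taking $\beta=0$ if $R=1$. Then
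$$|\eta_\beta|\ge(|\eta_0|-D\delta)R^D>GD\delta R^D\ge\Bigl|\sum_\alpha g_\alpha(\eta_\beta x^\alpha-\eta_{\beta+\alpha})\Bigr|=|\eta_\beta|\,|g(x)|.$$
So $|g(x)|<1$, and hence $g(x)=0$.

**One more integer variable.** Now let $d$ be the number of variables of $g$. For $\xi\in\mathbb R^d$, let $M(\xi)$ be the instance with zero objective, integer variables $(y_\alpha)_{|\alpha|\le D}$, $u\in\mathbb Z^d$ and $v\in\mathbb Z$, and constraints
$$y_{\alpha+e_i}=\xi_iy_\alpha\quad(|\alpha|<D,\ i\in[d]),\qquad\tfrac13-\sum_\alpha g_\alpha y_\alpha\ \le\ \xi^\top u-v\ \le\ \tfrac23.$$
If some $\xi_i$ is not an integer, one of its integer multiples has fractional part in $[\frac13,\frac23]$. Then $M(\xi)$ is feasible with $y=0$. If $\xi\in\mathbb Z^d$, the sum equals $g(\xi)y_0$, and $M(\xi)$ is feasible exactly when $g(\xi)\ne0$. So all $M(\xi)$ are feasible exactly when $g$ has no integer zero.

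The instances $M(\xi)$ form an affine subspace, defined by computable rational affine equations $f_j(M)=0$. Using the homogenization of disjunctive programming (Balas, 1979), map an arbitrary instance $M=(A,b,c)$ of this size to
$$\min_{(x,t)\in\mathbb Z^{n+1}}c^\top x\quad\text{subject to}\quad Ax\le tb,\quad0\le t\le1,\quad(1-t)f_j(M)=0\ \text{ for all }j.$$
This rule is affine. The choice $t=1$ reproduces $M$, and $t=0$ is possible exactly when $M$ is one of the $M(\xi)$. The rule therefore preserves the optimal value outside this family and gives value $0$ on it. It preserves status if $g$ has no integer zero, and fails to preserve feasibility otherwise.

**Trading continuous variables for integer ones.** Let $m=2$ and $\mathbb V=\mathbb R^n$, and write $A_j$ for the columns of $A$. Introduce eight continuous variables $t,y\in\mathbb R$, $u\in\mathbb R^2$ and $Y\in\mathbb R^{2\times2}$. Consider the following $n^2+7n$ systems, with equations written as pairs of inequalities:

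- (I) $t\ge0$, $\beta t\ge1$ and $A_jy\le tb$, for $j\in[n]$ and $\beta$ one of $1,\pm b_1,\pm b_2$.
- (II) $u\ge0$ and $\sigma A_{pj}u_p\ge1$ for both $p=1,2$, for $j\in[n]$ and $\sigma=\pm1$.
- (III) $Y[A_j\ A_l]=I_2$, for $j,l\in[n]$.

If one of these systems is solvable, then $M$ is feasible. In (I), the point $(y/t)e_j$ is a solution. In (II), the two entries of a column have the same strict sign. In (III), $A$ has rank two.

Conversely, let $M$ be feasible. We find a point that solves one system and violates no inequality of any system by more than $2$. Variables not specified below are set to zero, which causes violations of at most $1$.

If $A$ has rank two, choose $j,l$ maximizing $|\det[A_j\ A_l]|$, and put $Y=[A_j\ A_l]^{-1}$. By Cramer's rule, all entries of $YA$ lie in $[-1,1]$.

Otherwise, let $A_j$ be a longest column, so that every column is $\rho A_j$ for some $|\rho|\le1$. If $A_{1j}A_{2j}>0$, put $u_p=1/|A_{pj}|$. If $A_{1j}A_{2j}\le0$, let $\xi$ be a solution of $A_j\xi\le b$ of least absolute value. Either $\xi=0$, or one row has $A_{pj}\xi=b_p<0$ and the other has $0\le A_{p'j}\xi\le b_{p'}$. Thus $\|A_j\xi\|_\infty\le\|b\|_\infty$, and we take $t=1/\max(1,\|b\|_\infty)$ and $y=t\xi$. In each case, all violations are at most $2$.

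It remains to select a system by a binary code, a standard device for disjunctions (see Vielma and Nemhauser, 2011). Assign a system to each $\omega\in\{0,1\}^{k'}$ so that every system occurs. Introduce integer variables $0\le z\le\mathbf 1$. For each $\omega$, impose its system with every inequality relaxed by
$$2\Bigl(\sum_{i:\,\omega_i=0}z_i+\sum_{i:\,\omega_i=1}(1-z_i)\Bigr).$$
The system selected by $z$ holds exactly, and all others are relaxed by at least $2$. The resulting instance, with zero objective, depends affinely on $M$ and is feasible exactly when $M$ is. ∎
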